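# The Exact Worst-Case Rate of the Prediction-Correction Hybrid Steepest-Descent Method for Box-Constrained Semidefinite Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the prediction-correction and relaxed hybrid steepest-descent method (PRH method) can converge when it projects a matrix onto the positive semidefinite $n\times n$ matrices in a feasible box, where $n\ge6$. Suppose that the correction steps $\mu_k$ vanish and are not summable, the prediction steps are $O(\mu_k)$, and the correction weights stay away from one. If the steps also decrease regularly, the error is always $O(\mu_k^{1/p})$, where $p=2^{n-2}-1$. On one explicit box this order is attained from every starting point and for every data matrix outside a hyperplane. Even without regularity, no such parameters give a worst-case exponent in $k$ better than $1/p$. The proof shows that the largest singularity degree of these problems is exactly $n-3$ for $n\ge5$. The same value is exact for positive semidefinite completion with unit diagonal, where the previous lower bound was $\lfloor (n-1)/3\rfloor$.

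## 1. Introduction

Equip $\mathbb R^{n\times n}$ with the trace inner product and the Frobenius norm, and let $S^n_+$ be the cone of symmetric positive semidefinite matrices. Given real symmetric matrices $L,U$, put
$$
\mathcal B=\{X: L_{ij}\le X_{ij}\le U_{ij}\ \text{for all } i,j\},\qquad K=S^n_+\cap\mathcal B .
$$
We always assume $K\ne\emptyset$. For a matrix $C$, not necessarily symmetric, the nearest point $X^*=P_K(C)$ solves the variational inequality
$$
X^*\in K,\qquad \langle X-X^*,X^*-C\rangle\ge0\quad\forall X\in K. \tag{1}
$$

Hybrid steepest-descent methods [2] replace the expensive projection $P_K$ by a nonexpansive map with fixed point set $K$. Xu [1] proved that the PRH method of [3] converges strongly under a new parameter condition, and tested it on (1) with
$$
T=P_{S^n_+}P_{\mathcal B}. \tag{2}
$$
The tests favored the new condition and, slightly, the additional prediction weight. That paper gives no rate and leaves the selection of parameters open. We ask how much this selection can achieve on the class (1).

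Rates for (2) are governed by the singularity degree $d$, the least number of facial reduction steps [5]. It gives an error bound with exponent $2^{-d}$ [6, 7]. Drusvyatskiy, Li, and Wolkowicz [9] deduced a rate for alternating projections, and Ochiai, Sekiguchi, and Waki [10] showed it to be tight in a case with $n=3$ and $d=2$. For Halpern's iteration [4], a special case of the PRH method, Barros et al. [8] proved the rate $O(\mu_k^{\gamma/(4-2\gamma)})$ under an error bound with exponent $\gamma$. With the general estimate $d\le n-1$, this gives the exponent $1/(2^{n+1}-2)$.

Sturm's example with $d=n-1$ [6] equates different entries of the matrix, which a box cannot do. For constraints on single entries, the largest degree we know in the literature is Tanigawa's lower bound $\lfloor(n-1)/3\rfloor$ [11, Corollary 7.2]. Hu [13] recently studied the corresponding extremal question for relaxations of binary programs.

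We prove two results.

1. For $n\ge5$ the largest singularity degree of a feasible box is $n-3$, and a completion problem attains it. For $n\ge6$ the maximum drops to $n-4$ when $K$ has more than one point (Theorem 7).
2. For $n\ge6$ and parameters satisfying Conditions 9 and 10 below, the worst-case error of the PRH method has exact order $\mu_k^{1/(2^{n-2}-1)}$ (Theorem 12).

The drop in the first result is needed for the second. It compensates for a square root that is lost when $K$ is not a single point.

Section 2 collects the lemmas. Section 3 determines the singularity degree, and Section 4 determines the rate. Section 5 compares parameter sequences, and Section 6 concludes.

## 2. Preliminaries

Write $g(X)=\operatorname{dist}(X,\mathcal B)$. The first lemma is the usual projected-gradient inequality [16] for $g^2/2$.

**Lemma 1.** *For every matrix $X$ and every $Y\in S^n_+$,*
$$
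\|TX-Y\|^2\le\|X-Y\|^2+g(Y)^2-g(TX)^2. \tag{3}
$$

*Proof.* Let $Z=P_{\mathcal B}X$. Since $\langle X-Z,P_{\mathcal B}Y-Z\rangle\le0$,
$$
\|Z-Y\|^2\le\|X-Y\|^2-\|X-Z\|^2+2\|X-Z\|g(Y)\le\|X-Y\|^2+g(Y)^2 .
$$
Also $\|TX-Y\|^2\le\|Z-Y\|^2-\|Z-TX\|^2$ and $\|Z-TX\|\ge g(TX)$. □

We describe facial reduction by stresses, as in [11, 12]. Fix $X^\circ$ in the relative interior of $K$. Let $V$ be its range and let $r=\dim V$. Every matrix in $K$ has its range in $V$.

A *stress* is a symmetric matrix $\Omega$ with $\langle\Omega,X\rangle\le0$ for all $X\in\mathcal B$. A *chain* is a sequence of subspaces $\mathbb R^n=V_0\supseteq\dots\supseteq V_l$ with stresses $\Omega_1,\dots,\Omega_l$ such that the quadratic form of $\Omega_j$ is nonnegative on $V_{j-1}$ and has zero set $V_j$ there. The *singularity degree* $d$ is the least length of a chain ending at $V$. For completion problems this is the definition in [11].

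Induction along a chain gives $\langle\Omega_j,X^\circ\rangle=0$ and $V\subseteq V_j$. Thus each $\Omega_j$ is normal to $\mathcal B$ at $X^\circ$. For a symmetric matrix $\Omega$, being normal means
$$
\Omega_{ij}>0\ \Rightarrow\ X^\circ_{ij}=U_{ij},\qquad
\Omega_{ij}<0\ \Rightarrow\ X^\circ_{ij}=L_{ij}. \tag{4}
$$
We call such a matrix *admissible*. Conversely, an admissible matrix whose form vanishes on $V$ is a stress.

The next two lemmas are known. We include their short proofs for boxes.

**Lemma 2** (see [5]). *A chain with $V_l\ne V$ can be continued by a strict inclusion. Hence $d\le n-r$. If $d=n-r$, no step of any chain lowers the dimension by two or more.*

*Proof.* Consider the cone of positive semidefinite matrices with range in $V_l$. Its relative interior misses the polyhedron $\mathcal B$. By [14, Theorem 20.2], some hyperplane in the space of symmetric matrices separates the two sets and does not contain the cone. It passes through $X^\circ$, and hence through $0$. Its suitably oriented normal is a stress whose form is nonnegative and nonzero on $V_l$. The other claims follow by counting dimensions. □

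**Lemma 3** (see [6, 7]). *For $W$ in a bounded subset of $S^n_+$, $\operatorname{dist}(W,K)=O(g(W)^{1/2^d})$.*

*Proof.* Take a shortest chain ending at $V$. Let $P_j$ be the orthogonal projector onto $V_j$, and put $\varepsilon_j=g(W)^{1/2^j}$. We claim that $\|W-P_jWP_j\|=O(\varepsilon_j)$, which is trivial for $j=0$.

We have $\langle\Omega_j,W\rangle\le\|\Omega_j\|g(W)$ and $P_{j-1}\Omega_jP_{j-1}\succeq c(P_{j-1}-P_j)$ for some $c>0$. The claim for $j-1$ therefore gives $\operatorname{tr}((I-P_j)W)=O(\varepsilon_{j-1})$. The claim for $j$ follows from $\|W(I-P_j)\|^2\le\|W\|\operatorname{tr}((I-P_j)W)$.

By Hoffman's linear error bound for polyhedra [15], $W$ is within $O(\varepsilon_d)$ of a symmetric $Z\in\mathcal B$ with range in $V$. As $X^\circ$ is positive definite on $V$, we have $(Z+\tau X^\circ)/(1+\tau)\in K$ for some $0\le\tau=O(\varepsilon_d)$. □

## 3. Singularity Degree Theorem

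We begin with the extremal box. Like Sturm's example, it takes repeated square roots of an error. Each root costs only one index.

**Example 4.** Let $m=n-3\ge1$ and $q=2^m$. Name the indices $a,b,0,1,\dots,m$. Put $h_j=a$ for odd $j$ and $h_j=b$ for even $j$. Let $v_a,v_b,v_0$ be the standard basis of $\mathbb R^3$, and define
$$
v_j=\nu_j(v_{j-1}+v_{h_j}),\qquad \nu_j=\|v_{j-1}+v_{h_j}\|^{-1},\qquad 1\le j\le m .
$$
Each $v_j$ has a positive third coordinate, so $v_a,v_b,v_j$ are independent. Let $G$ be the Gram matrix of the $n$ vectors. The box $\mathcal B_n$ prescribes the entries of $G$ on the diagonal and at the $2n-3$ pairs
$$
\{a,b\},\quad\{a,0\},\quad\{b,0\},\qquad \{j,j-1\},\quad\{j,h_j\}\quad(1\le j\le m).
$$
All other entries range over $[-1,1]$.

**Lemma 5.** *For $\mathcal B_n$ we have $K=\{G\}$. There is a symmetric matrix $E$ with $\|E\|=1$ such that:*

(1) *some analytic curve $Y_s\in S^n_+$, defined for small $|s|$, satisfies $Y_s=G+sE+O(s^2)$ and $g(Y_s)=O(s^q)$;*

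(2) *$\operatorname{dist}(W-G,\mathbb RE)=O(g(W)^{2/q})$ for $W$ in a bounded subset of $S^n_+$.*

*Proof.* Let $w_j=e_j-\nu_j(e_{j-1}+e_{h_j})$, so that $Gw_j=0$. Put $D=W-G$, $\varepsilon=g(W)$, and $t_j=D_{j,h_{j+1}}$. The entries of $D$ at prescribed positions, including $t_0$, are $O(\varepsilon)$. Since $W\succeq0$,
$$
\|Dw_j\|^2=\|Ww_j\|^2\le\|W\|\,w_j^TDw_j=O(|t_{j-1}|+\varepsilon).
$$
Moreover,
$$
(Dw_j)_{h_{j+1}}=t_j-\nu_j(D_{j-1,h_{j+1}}+D_{ab}), \tag{5}
$$
and the last two positions are prescribed. By induction,
$$
\|Dw_j\|=O(\varepsilon^{1/2^j}),\qquad 1\le j\le m. \tag{6}
$$
The vectors $e_a,e_b,e_0,w_1,\dots,w_m$ form a basis. Hence $\varepsilon=0$ forces $D=0$, and $K=\{G\}$.

Let $\mathcal L$ be the space of symmetric matrices that vanish at the prescribed positions and annihilate $w_1,\dots,w_{m-1}$. Such a matrix is determined by its principal block on $\{a,b,m-1,m\}$. In that block $t_{m-1}=0$, by (5) when $m\ge2$, so only $t_m$ can be nonzero. Thus $\dim\mathcal L\le1$. By (6), $\operatorname{dist}(D,\mathcal L)=O(\varepsilon^{2/q})$.

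To construct the curve, keep $v_a,v_b$ fixed and set $v_0(s)=\cos(s^q)v_0+\sin(s^q)v_a$. Write
$$
c_j=\langle v_{j-1},v_{h_j}\rangle,\qquad \delta_j(s)=\langle v_{j-1}(s),v_{h_j}\rangle-c_j .
$$
Let $1\le j\le m$ and $l=2^{m-j}$. Suppose that $v_{j-1}(s)=v_{j-1}+O(s^{2l})$ is an analytic unit vector and that the leading term of $\delta_j$ is a positive multiple of $s^{2l}$. This holds for $j=1$.

Then $\delta_j/(1+c_j+\delta_j)$ has an analytic square root $\zeta_j$ whose leading term is a positive multiple of $s^l$. Let $N_j(s)$ be the unit normal to $v_{j-1}(s)$ and $v_{h_j}$ with $\langle N_j(s),v_{h_{j+1}}\rangle>0$. Define
$$
v_j(s)=\frac{\sqrt{(1+c_j)/2}}{1+c_j+\delta_j(s)}\bigl(v_{j-1}(s)+v_{h_j}\bigr)+\zeta_j(s)N_j(s).
$$
This is a unit vector. Its inner products with $v_{j-1}(s)$ and $v_{h_j}$ both have the prescribed value $\sqrt{(1+c_j)/2}$. Also $v_j(s)=v_j+\zeta_j(s)N_j(0)+O(s^{2l})$, so the leading term of $\delta_{j+1}$ is a positive multiple of $s^l$. This completes the induction.

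The Gram matrix $Y_s$ of these vectors violates only the constraint at $\{a,0\}$, by $\sin(s^q)$. Its derivative $E$ at $0$ is nonzero because $\delta_{m+1}'(0)>0$. Rescale $s$ so that $\|E\|=1$. Since $\operatorname{dist}(Y_s-G,\mathcal L)=O(s^2)$, we obtain $\mathcal L=\mathbb RE$. □

We return to arbitrary boxes. Call a box *normalized* if $X^\circ_{ii}=U_{ii}=1$ for all $i$. Then $X^\circ$ is the Gram matrix of unit vectors $v_1,\dots,v_n$ spanning $\mathbb R^r$, and $z\perp V$ means $\sum z_iv_i=0$.

A pair $i\ne j$ is an *edge* if $X^\circ_{ij}\in\{L_{ij},U_{ij}\}$. It is *pinned* if $L_{ij}=1$ or $U_{ij}=-1$. A pinned pair gives the stress $zz^T$ with $z=e_i-X^\circ_{ij}e_j$.

Because $X^\circ$ is a relative interior point, diagonal entries and entries at edges are constant on $K$. Every $X\in K$ has the form $X_{ij}=v_i^TRv_j$ for some $r\times r$ matrix $R$. Consequently,
$$
\text{if a clique of edges indexes a basis of }\mathbb R^r,\text{ then }K\text{ is a single point.} \tag{7}
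$$

**Lemma 6.** *Let the box be normalized. Suppose that $r=2$, or that $r=3$ and $K$ has more than one point. If $d=n-r$, then $d\le2$.*

*Proof.* By (7), the three vectors of any triangle of edges are dependent. In Steps 1–3 we assume that no pair is pinned and that $d\ge2$, and we derive a contradiction.

*Step 1. The first stress is supported on a triangle.* By Lemma 2, the first stress of a shortest chain is $ww^T$ with $0\ne w\perp V$. The support $S$ of $w$ is a clique.

Call a symmetric matrix *$S$-admissible* if it satisfies (4) outside $S\times S$. Adding a large multiple of $ww^T$ makes it admissible and does not change its form on $w^\perp$. Since no first step lowers the dimension by two,
$$
z\perp V\ \text{ and }\ zz^T\text{ is }S\text{-admissible}\quad\Longrightarrow\quad z\in\mathbb Rw. \tag{8}
$$
In particular, no proper subset of $S$ indexes dependent vectors, so $|S|\le3$. The case $|S|=1$ is impossible for unit vectors, and $|S|=2$ gives a pinned pair by (4). Hence $|S|=3$, and its vectors are pairwise independent.

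*Step 2. The second stress can be made sparse.* Consider the $S$-admissible matrices whose form is nonnegative and nonzero on $w^\perp$ and vanishes on $V$. They exist because $d\ge2$. Choose one, $\Omega$, with the fewest nonzero entries in $S^c\times S$. We claim that each row $i\notin S$ has at most one nonzero entry in the columns $S$.

Suppose that $\Omega_{ij}\Omega_{il}\ne0$ for distinct $j,l\in S$. Then $\{i,j,l\}$ is a triangle and $v_j,v_l$ are independent, so there is a vector
$$
z=e_i+z_je_j+z_le_l\perp V .
$$
By (8), $zz^T$ is not $S$-admissible. Positive diagonal entries are allowed, so $z_j\Omega_{ij}<0$ or $z_l\Omega_{il}<0$. Take the least $\tau>0$ for which the $(i,j)$ or $(i,l)$ entry of $\Omega+\tau zz^T$ vanishes. This matrix has all the required properties and fewer nonzero entries in $S^c\times S$. This contradicts the choice of $\Omega$ and proves the claim.

*Step 3. The two stresses merge.* By Lemma 2, the form of $\Omega$ has rank one on $w^\perp$. Therefore
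$$
\Omega=uu^T+w\phi^T+\phi w^T,\qquad u\perp V,\quad u\notin\mathbb Rw .
$$
For $i\notin S$, the part of row $i$ in the columns $S$ is
$$
\Omega_{iS}=u_iu_S+\phi_iw_S. \tag{9}
$$
By (8), $u_l\ne0$ for some $l\notin S$. Replacing $(u,\phi)$ by $(u+cw,\ \phi-cu-c^2w/2)$ with a suitable $c$, we may assume $\phi_l=0$.

Now (9) and Step 2 show that $u_S$ has at most one nonzero entry. For every $i\notin S$, the vector $\phi_iw_S=\Omega_{iS}-u_iu_S$ then has at most two nonzero entries. As $w_S$ has three, $\phi_i=0$. Thus $uu^T$ agrees with $\Omega$ outside $S\times S$, contrary to (8). We conclude that $d\le1$ when no pair is pinned.

*Step 4. Pinned pairs.* Two pinned pairs would give a first stress of rank two, so it remains to treat exactly one. We contract it, as in [11]. After relabeling and a sign change, $L_{n-1,n}=1$. Let $J:\mathbb R^{n-1}\to\mathbb R^n$ duplicate the last coordinate.

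The set $\mathcal B'=\{Z:JZJ^T\in\mathcal B\}$ is a normalized box with no pinned pair, and $K=JK'J^T$. Each bound of $\mathcal B'$ is one of the bounds of $\mathcal B$. Hence every admissible matrix for $\mathcal B'$ equals $J^T\Omega J$ with $\Omega$ admissible for $\mathcal B$. Chains for $\mathcal B'$ thus lift after the first step $V_1=J\mathbb R^{n-1}$, which gives $d\le d'+1$.

It follows that $d'=n-1-r$. Steps 1–3 apply to $\mathcal B'$ and give $d'\le1$. □

**Theorem 7.** *Every feasible box satisfies $d\le\max\{2,n-3\}$. If $K$ has more than one point, then $d\le\max\{2,n-4\}$. Completion problems with unit diagonal attain the first bound for every $n\ge5$ and the second for every $n\ge6$.*

*Proof.* We use induction on $n$. The bounds are trivial for $n\le2$.

*Step 1. Reduction to normalized boxes.* Let $\mathcal B'$ be obtained by deleting the last row and column, and let $K',V',d'$ be its data. Padding with zeros turns its stresses into stresses for $\mathcal B$.

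If $U_{nn}=0$, then $K=K'\oplus0$. Adding $e_ne_n^T$ to the first stress gives $d\le\max\{1,d'\}$.

Suppose that $X^\circ_{nn}<U_{nn}$. Write $X^\circ=\begin{pmatrix}A&y\\y^T&c\end{pmatrix}$ and choose $A'\in K'$ with range $V'$. For small $\tau>0$,
$$
\begin{pmatrix}(1-\tau)A&y\\y^T&c/(1-\tau)\end{pmatrix}
+\begin{pmatrix}\tau A'&0\\0&U_{nn}-c/(1-\tau)\end{pmatrix}\in K ,
$$
because the first term is congruent to $X^\circ$. Thus $V\supseteq V'\oplus\mathbb R$. A padded shortest chain therefore ends at $V$, and $d\le d'$.

In both cases $d\le\max\{2,n-4\}$ by induction. The same applies to any index, so we may assume $X^\circ_{ii}=U_{ii}>0$ for all $i$. A diagonal congruence then normalizes the box without changing $d$.

*Step 2. The upper bounds.* If $r\ge4$, or if $r=3$ and $K$ is a point, use $d\le n-r$. If $r=3$ and $K$ is not a point, or if $r=2$ and $K$ is a point, use $d\le\max\{2,n-r-1\}$ from Lemma 6.

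In the remaining cases, either $r=1$, or $r=2$ and $K$ is not a point. By (7), every edge then has $X^\circ_{ij}=\pm1$. Let $l$ be the number of components of the graph of pinned pairs. The sum of the stresses of these pairs has a kernel of dimension at most $l$.

Let $Y$ be $X^\circ$ with all entries between different components set to zero. Then $Y\succeq0$ has rank $l$, and $(1-\tau)X^\circ+\tau Y\in K$ for small $\tau>0$. Hence $r\ge l$, the kernel equals $V$, and $d\le1$.

*Step 3. Sharpness.* For $\mathcal B_n$, Lemmas 3 and 5 give $|s|=O(|s|^{q/2^d})$ as $s\to0$. Thus $d\ge n-3$. For the second bound, add to $\mathcal B_{n-1}$ an index with diagonal entry $1$ and other entries in $[-1,1]$. The feasible set is no longer a point, and the curve $Y_s\oplus1$ gives $d\ge n-4$. □

## 4. Convergence Rate Theorem

For problem (1), a hybrid steepest-descent step of size $\mu$ is
$$
T_\mu X=TX-\mu(TX-C)=(1-\mu)TX+\mu C .
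$$

**Algorithm 8** (see [1, 3]). Choose $X_0\in\mathbb R^{n\times n}$ and weights $\alpha_k,\beta_k,\gamma_k,\theta_k\in[0,1]$.

*Prediction:*
$$
\begin{aligned}
\overline X_k&=\gamma_kX_k+(1-\gamma_k)T_{\mu_k''}X_k,\\
\widetilde X_k&=\beta_kX_k+(1-\beta_k)T_{\mu_k'}\overline X_k,\\
\widehat X_k&=\theta_k\overline X_k+(1-\theta_k)\widetilde X_k.
\end{aligned}
$$

*Correction:*
$$
X_{k+1}=\alpha_k\overline X_k+(1-\alpha_k)T_{\mu_k}\widehat X_k .
$$

The steps $\mu_k,\mu_k',\mu_k''$ are constant multiples of $\lambda_{k+1},\lambda_{k+1}',\lambda_{k+1}''$ in [1]. Each of the two parameter conditions in [1] implies Condition 9.

**Condition 9.** The parameters satisfy
$$
\limsup\alpha_k<1,\qquad 0<\mu_k\to0,\qquad \sum\mu_k=\infty,\qquad 0\le\mu_k',\mu_k''=O(\mu_k).
$$

**Condition 10.** The sequence $\mu_k$ is eventually nonincreasing, and
$$
\limsup\bigl(\mu_{k+1}^{-1}-\mu_k^{-1}\bigr)<1-\limsup\alpha_k .
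$$

From now on $n\ge6$, and
$$
q=2^{n-3},\qquad p=2q-1,\qquad \rho(X)=\|X-X^*\|,\qquad \rho_k=\rho(X_k).
$$
The positive constants $c,M$ may change between formulas. They may depend on the problem, the starting point, and the parameter sequences, but not on $k$.

A slow curve also underlies the lower bound of [10]. Here the iterates are repeatedly averaged and pulled toward $C$, so they leave the curve. The next lemma replaces the curve by a concave function, which is compatible with these operations.

**Lemma 11.** *Take the box $\mathcal B_n$, so that $X^*=G$, and suppose that $\langle C-G,E\rangle\ne0$. There are a convex set $\mathcal V\ni G$, a concave function $\psi$ on $\mathbb R^{n\times n}$, and constants $c,M,\delta>0$ such that:*

(1) *$|\psi(X)|\le M\rho(X)$ for all $X$, and $\psi(X)\ge\rho(X)/2$ on $\mathcal V$;*

(2) *if $\rho(X)\le\delta$ and $0\le\mu\le\delta$, then*
$$
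\psi(T_\mu X)\ge\psi(X)-M\rho(X)^p+c\mu, \tag{10}
$$
*and $X\in\mathcal V$ implies $T_\mu X\in\mathcal V$.*

*Proof.* Reversing the curve if necessary, assume $\langle C-G,E\rangle>0$. Choose $\omega>0$ and $\epsilon\in(0,1/2)$ with
$$
\|\omega(C-G)-E\|<1-\epsilon. \tag{11}
$$

*Step 1. A convex region around the curve.* Let $\|Y_s''\|\le2M_0$ on $[0,s_0]$, and put
$$
\Phi(Z,s)=\|Z-Y_s\|-(1-\epsilon)s+M_0s^2,\qquad 0\le s\le s_0 .
$$
For $\|A\|\le1$, the function $\langle A,Z-Y_s\rangle+M_0s^2$ is convex in $(Z,s)$. Taking the supremum over $A$ shows that $\Phi$ is convex. If $\Phi(Z,s)\le0$, then $\|Z-G-sE\|\le(1-\epsilon)s$, and so
$$
\epsilon s\le\rho(Z)\le2s. \tag{12}
$$
For a small $\delta_0>0$, let
$$
\mathcal C=\{(Z,s):0\le s\le s_0,\ \Phi(Z,s)\le0,\ \rho(Z)\le\delta_0\}.
$$
This set is compact and convex, and it contains $(G,0)$. By (12), $s\le\delta_0/\epsilon$ on $\mathcal C$.

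*Step 2. If $(Z,s)\in\mathcal C$, then $(TZ,s')\in\mathcal C$ for some $s'\ge s-Ms^p$.* Put $W=TZ$, and note that $\rho(W)\le\rho(Z)$. If $\Phi(W,s)\le0$, take $s'=s$. Otherwise $s>0$, and $R=(1-\epsilon)s-M_0s^2$ satisfies
$$
\|W-Y_s\|>R\ge\|Z-Y_s\| .
$$
For small $\delta_0$ we also have $R\ge s/3$. Applying (3) with $Y=Y_s$ gives
$$
g(W)\le g(Y_s)=O(s^q),\qquad 0<\Phi(W,s)\le\frac{g(Y_s)^2}{2R}=O(s^p).
$$
By Lemma 5(2), $W-G$ is within $O(s^2)$ of $\mathbb RE$. Hence, with one fixed sign and uniformly for $|\sigma-s|\le s^2$,
$$
W-Y_\sigma=\pm(1-\epsilon)sE+O(s^2),\qquad
\partial_\sigma\Phi(W,\sigma)=\mp1-(1-\epsilon)+O(s).
$$
For small $\delta_0$, this derivative has constant sign and modulus at least $\epsilon/2$. Moving $\sigma$ from $s$ by $O(s^p)$ in the appropriate direction makes $\Phi$ nonpositive. The move stays in the interval because $p>2$.

*Step 3. The function $\psi$.* Define
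$$
\mathcal V=\{Z:(Z,s)\in\mathcal C\text{ for some }s\},\qquad
\psi(X)=\max_{(Z,s)\in\mathcal C}\Bigl(s-\frac2\epsilon\|X-Z\|\Bigr).
$$
The set $\mathcal V$ is convex, and $T\mathcal V\subseteq\mathcal V$ by Step 2. The function $\psi$ is concave and Lipschitz.

The pair $(G,0)$ gives $\psi(X)\ge-2\rho(X)/\epsilon$. By (12), the maximized expression is at most $2\rho(X)/\epsilon-s$. Thus $|\psi(X)|\le2\rho(X)/\epsilon$, and every maximizer has $s\le4\rho(X)/\epsilon$. Taking $Z=X$ and using (12) proves the rest of (1). Applying Step 2 to a maximizer and using $\|TX-TZ\|\le\|X-Z\|$, we get
$$
\psi(TX)\ge\psi(X)-M\rho(X)^p. \tag{13}
$$

*Step 4. The pull toward $C$.* By (11), $\Phi(G+s\omega(C-G),s)<0$ for small $s>0$. We may therefore fix $\tau\in(0,1)$ such that $(1-\tau)G+\tau C$ is an interior point of $\mathcal V$. By (1), $\psi$ is positive at that point and zero at $G$.

Let $\delta\le\tau$ be small, let $\rho(X)\le\delta$, and put $C'=(1-\tau)TX+\tau C$. By continuity, $C'\in\mathcal V$ and $\psi(C')-\psi(TX)\ge c\tau$ for a fixed $c>0$. Since
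$$
T_\mu X=(1-\mu/\tau)TX+(\mu/\tau)C',
$$
assertion (2) follows from (13), the concavity of $\psi$, and the convexity of $\mathcal V$. □

**Theorem 12.** *Let $n\ge6$ and $p=2^{n-2}-1$. Run Algorithm 8 from any $X_0$ under Condition 9.*

(1) *For every feasible box and every $C$, $X_k\to X^*$. If Condition 10 also holds, then $\|X_k-X^*\|=O(\mu_k^{1/p})$.*

(2) *For the box $\mathcal B_n$ and every $C$ with $\langle C-G,E\rangle\ne0$, there is $c>0$ such that*
$$
\sum_{j\le k}\|X_j-X^*\|^p\ge c\sum_{j\le k}\mu_j\quad\text{for all large }k. \tag{14}
$$
*If Condition 10 also holds, then $\|X_k-X^*\|=\Theta(\mu_k^{1/p})$.*

*Proof.* Steps 2 and 3 adapt the estimates of [8] to Algorithm 8 and combine them with Theorem 7. Steps 4 and 5 prove the lower bounds.

*Step 1. Basic estimates.* Discard finitely many iterations so that all steps are at most $1/2$. Each $T_\mu$ that occurs is then $(1-\mu)$-Lipschitz, and $\rho(T_\mu X)\le(1-\mu)\rho(X)+\mu\rho(C)$. Hence all computed points are bounded, and
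$$
\rho(\overline X_k),\ \rho(\widetilde X_k),\ \rho(\widehat X_k)\le\rho_k+M\mu_k. \tag{15}
$$
Fix $\eta\in(0,1)$ with $1-\alpha_k\ge\eta$ for large $k$. Two runs with the same parameters then satisfy
$$
\|X_{k+1}-X_{k+1}'\|\le(1-\eta\mu_k)\|X_k-X_k'\|. \tag{16}
$$
Under Condition 10, we can choose $\eta$ so that also $\mu_{k+1}\ge\mu_k/(1+\eta\mu_k)$ for large $k$. This gives
$$
\mu_{k+1}^\nu\ge(1-\nu\eta\mu_k)\mu_k^\nu,\qquad 0<\nu\le1. \tag{17}
$$

*Step 2. Convergence, and the rate when $K$ is not a point.* Let $Q\ge2^d$ and $\nu=1/(2Q-1)$. For bounded $X$ and $W=TX$, inequality (1) and Lemma 3 give
$$
\langle C-X^*,W-X^*\rangle\le\rho(C)\operatorname{dist}(W,K)\le Mg(W)^{1/Q}.
$$
Expand the square, use (3) with $Y=X^*$, and apply Young's inequality. For $0\le\mu\le1/2$ we obtain
$$
\begin{aligned}
\rho(T_\mu X)^2&\le(1-\mu)\rho(X)^2-\tfrac14g(W)^2+M\mu g(W)^{1/Q}+M\mu^2\\
&\le(1-\mu)\rho(X)^2+O(\mu^{1+\nu}).
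\end{aligned}
$$
Applying this to the three descent steps and using the convexity of $\rho^2$ yields
$$
\rho_{k+1}^2\le(1-\eta\mu_k)\rho_k^2+M\mu_k^{1+\nu}. \tag{18}
$$
Since $\sum\mu_k=\infty$ and $\mu_k^\nu\to0$, it follows that $\rho_k\to0$ [1, Lemma 5].

Suppose that Condition 10 holds and $K$ is not a point. By Theorem 7 we may take $Q=q/2$, so that $\nu=2/(p-1)<1$. By (17) and (18), the bound $\rho_k^2\le A\mu_k^\nu$ passes from $k$ to $k+1$ whenever $A\eta(1-\nu)\ge M$. Therefore $\rho_k=O(\mu_k^{1/(p-1)})$, which implies the bound in (1).

*Step 3. The rate when $K$ is a point.* Lemma 3, Theorem 7, and (3) give
$$
\rho(TX)^2+c\rho(TX)^{p+1}\le\rho(X)^2
$$
on bounded sets. Considering the cases $\rho(TX)\le\rho(X)/2$ and $\rho(TX)>\rho(X)/2$ separately, we obtain $\rho(TX)\le\rho(X)-c\rho(X)^p$ with a smaller $c$. Decrease $c$ further so that $t-ct^p$ is increasing on the bounded range in use. Then (15) gives
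$$
\rho_{k+1}\le\rho_k-\eta c\rho_k^p+M\mu_k .
$$

Under Condition 10, (17) gives $\mu_{k+1}^{1/p}\ge\mu_k^{1/p}-\mu_k$. Take $A\ge M$ with $\eta c(A/2)^p\ge M+A$, and consider indices with $\mu_k^{1-1/p}\le1/4$. Suppose that $\rho_k\le A\mu_k^{1/p}$. Whether $\rho_k$ is below or above half of this bound, we get
$$
\rho_{k+1}\le A\mu_k^{1/p}-A\mu_k\le A\mu_{k+1}^{1/p}.
$$
Increasing $A$ to start the induction completes the proof of (1).

*Step 4. Proof of (14).* Take $\psi$ and $\mathcal V$ from Lemma 11. By (15) and $\rho_k\to0$, inequality (10) applies to all three descent steps when $k$ is large. By concavity, the value of $\psi$ at each predicted point is at least $\psi(X_k)-M(\rho_k^p+\mu_k^p)$. The correction has a loss of the same order and a gain of at least $\eta c\mu_k$. As $\mu_k^p=o(\mu_k)$,
$$
\psi(X_{k+1})\ge\psi(X_k)-M\rho_k^p+c\mu_k \tag{19}
$$
for large $k$. The sequence $\psi(X_k)$ is bounded and $\sum\mu_k=\infty$, so summation proves (14).

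*Step 5. A lower bound at every large index.* Assume Condition 10. Start a second run at $X_l'=G$, with $l$ large and the same parameters. By (16), $\rho(X_k')\le\rho_k+\rho_l$ for $k\ge l$. Thus all points of this run stay within $\delta$ of $G$, and Lemma 11 keeps them in $\mathcal V$.

Put $y_k=\psi(X_k')$. Then $y_k\ge\rho(X_k')/2$ and $y_k\to0$. Applying (19) to the second run gives, for large $k$,
$$
y_{k+1}\ge y_k-My_k^p+c\mu_k .
$$
With these constants, let $b_k=(c\mu_k/(2M))^{1/p}$. If $y_k<b_k$ for all large $k$, then $y_{k+1}\ge y_k+c\mu_k/2$, which contradicts $y_k\to0$. Hence $y_k\ge b_k$ for arbitrarily large $k$. Since $t-Mt^p$ is increasing near zero, this inequality persists:
$$
y_{k+1}\ge b_k-Mb_k^p+c\mu_k\ge b_k\ge b_{k+1}.
$$
Lemma 11(1) now gives $\rho(X_k')\ge c\mu_k^{1/p}$ for all large $k$. Finally, (16) and (17) with $\nu=1$ give $\|X_k-X_k'\|=O(\mu_k)$. The lower bound therefore holds for $X_k$ as well. □

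## 5. Comparison of Parameter Sequences

**Corollary 13.** *Let $n\ge6$ and assume Condition 9.*

(1) *If $\mu_k=\kappa/k$ for large $k$, where $\kappa(1-\limsup\alpha_k)>1$, then the error is $O(k^{-1/p})$ on every problem (1).*

(2) *On each problem in Theorem 12(2), no parameters give an error $O(k^{-\sigma})$ with $\sigma>1/p$, even if they are chosen with knowledge of the problem.*

(3) *No fixed parameter sequences with all steps less than one give an error $o(k^{-1/p})$ for all problems and starting points.*

*Proof.* The steps in (1) satisfy Condition 10. Assertion (2) follows from (14), because $\sum\mu_k=\infty$.

For (3), such a rate and (14) would force $\sum_{j\le k}\mu_j=o(\ln k)$. Let $K$ be the set of all correlation matrices, and choose distinct $X_0,C\in K$. All iterates lie on the segment between them, where $T$ is the identity. Hence
$$
\rho_{k+1}\ge(1-\mu_k)(1-\mu_k')(1-\mu_k'')\rho_k .
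$$
This gives $\rho_k\ge k^{-o(1)}$, a contradiction. □

The two schedules compared in [1, equations (58) and (59)] both have $\mu_k=c_0/\ln(k+2)$, with $\limsup\alpha_k$ equal to $0$ and $0.8$, respectively. Both satisfy Conditions 9 and 10. On the problems in Theorem 12(2), both therefore give
$$
\|X_k-X^*\|=\Theta\bigl((\ln k)^{-1/p}\bigr)
$$
for every choice of $\theta_k\in[0,1]$. This includes $\theta_k\equiv0$, the earlier method used for comparison in [1]. Already for $n=6$, the error stays below $\varepsilon$ only after $\exp(\Theta(\varepsilon^{-15}))$ iterations.

The particular boxes tested in [1] contain the identity matrix and have $d=0$. Our lower bounds concern the whole class (1) and do not conflict with those experiments.

## 6. Conclusions

For $n\ge5$, feasible entrywise bounds on an $n\times n$ positive semidefinite matrix produce singularity degree at most $n-3$, and a completion problem with $2n-3$ prescribed pairs attains this value. For $n\ge6$ and under Condition 9, the best worst-case exponent of the PRH method with the map (2) is $1/(2^{n-2}-1)$. Halpern's iteration with suitable steps of order $1/k$ already attains it, so neither the prediction steps nor the relaxation weights can improve it. We have not determined the exact rates for $n\le5$, and the lower bounds do not cover extrapolation with weights outside $[0,1]$.
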